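# A critical signal-to-noise ratio for application caps in matching markets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Limiting students to $K$ applications leaves some of them unmatched, but lets more of them keep their first choice. We ask which effect is larger when $K$ is large. We study a variant of the model of Weinberg and Zou with $n$ students and $n$ one-seat universities. Every pair has an exponentially distributed synergy, which the student knows and the university observes with strength $\delta$ in standard Gaussian noise. We let $n\to\infty$ and then $K\to\infty$.

The unmatched fraction is $\Theta(1/K)$ for every $\delta>0$. For $\delta\ge1/2$, the cap raises the first-choice rate by $K^{-\gamma+o(1)}$, where $\delta^2=\gamma(\gamma-1)/(2\ln\gamma)$. This produces a transition at $\delta=1/\sqrt2$. Above it, unlimited applications are optimal whenever the bonus for a first choice is small. For $1/2\le\delta<1/\sqrt2$, some finite cap is better no matter how small the bonus is. For sufficiently small $\delta$, the market splits into tiers and the conclusion reverses again.

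## 1 Introduction

Suppose a student has been rejected by all $K$ universities on her list, and is allowed one more application. If it succeeds, she will probably displace another student, who displaces a third, and so on. The chain may end by filling an empty seat. Along the way, it may also separate students from their favorite universities.

Weinberg and Zou [WZ16] proposed a simple model of this tradeoff, in which each student has synergy with her favorite university and universities see synergy through noise. They characterize the outcome for fixed $K$, display the tradeoff numerically, and remark that the best $K$ may be anywhere from $1$ to $n$. They suggest synergy beyond the favorite as a direction for further work.

In this paper we let synergy extend down the whole list, and ask: *how many first-choice matches are destroyed for each of the last few students who get placed?* If this number is bounded, a designer who cares mostly about placing students should let them apply everywhere. If it is unbounded, any concern at all for first choices justifies a cap.

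### 1.1 Overview of Results

A university observes $\delta X+N$, where $X$ is an exponential synergy and $N$ is a standard Gaussian. Universities have one seat each, and all rates are limits as the market grows.

In a balanced market, a cap of $K$ leaves a $\Theta(1/K)$ fraction unmatched. For $\delta\ge 1/2$ it raises the first-choice rate by $K^{-\gamma+o(1)}$ (Theorem 3), where $\gamma=\gamma(\delta)>0$ solves
$$\delta^2=\frac{\gamma(\gamma-1)}{2\ln\gamma}.$$
The right side is read as $1/2$ at $\gamma=1$. For example, $\gamma(1/2)\approx0.63$, $\gamma(1/\sqrt2)=1$ and $\gamma(1)\approx1.58$.

Removing the cap therefore destroys $K^{1-\gamma+o(1)}$ first-choice matches per match created. This tends to zero for $\delta>1/\sqrt2$ and to infinity for $1/2\le\delta<1/\sqrt2$. The tail of the rank distribution gives no warning of the transition. With complete lists and any $\delta\ge1/2$, the fraction of students who reach their $k$th choice is asymptotic to $1/k$.

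The same exponent governs competition. For $\delta\ge1/2$ and complete lists, adding $\varepsilon n$ universities raises the first-choice rate by $\varepsilon^{\min(\gamma,1)+o(1)}$ (Theorem 4).

Some lower bound on $\delta$ is necessary for the exponent of Theorem 3. For sufficiently small $\delta$, ranks cluster into widely separated tiers, and the gain from a cap falls to $O(K^{-1/\delta})$ (Theorem 5). We do not determine the gain between that regime and $\delta=1/2$.

### 1.2 Related Work

**Stable Matchings with Random Preferences.** With independent preferences and complete lists, the proposing side of a balanced market has a large advantage [Pit89]. The advantage disappears with imbalance [AKL17] or short lists [IM15, KP09, KMQ21]. With $\varepsilon n$ spare seats, the short side's average rank is about $\ln(1/\varepsilon)$ [AKL17]. Theorem 4 gives a power law in place of this logarithmic dependence.

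**Reciprocated Preferences.** Boudreau and Knoblauch [BK08] simulate markets in which agents tend to like those who like them. The closest rigorous work we know is by Ahlberg, Deijfen and Sfragara [ADS24], building on Holroyd, Martin and Peres [HMP20]. They treat the noiseless case with complete lists, where the stable matching is greedy, and obtain a rank tail asymptotic to $1/k$. We show that this law survives for $\delta\ge1/2$ and fails for small $\delta$. Peng and Garg [PG24] study noisy signals of a student's overall quality, rather than of a quantity specific to the pair.

**Large-Market Equations.** Our limiting equations are of a familiar kind. They extend those of [WZ16] and are analogous to Arnosti's Poisson model [Arn22]. We derive them from Adachi's fixed-point description of stability [Ada00] and local weak convergence [AS04]. Aguiar and Hong [AH26] use the same recursion for independent preferences. The counting argument for uniqueness follows [AL16, Arn22], although balanced markets with complete lists need an additional step. Our main contribution is the asymptotic analysis of these equations.

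**Analytic Tools.** We meet a delayed logistic equation related to Wright's [Wri55], and treat it with Popov's frequency-domain method [Pop61]. We also use Deny's theorem on convolution equations [Den60].

## 2 Model and Preliminaries

### 2.1 Our Model

**Students and Universities.** There are $n$ students and $\lfloor Mn\rfloor$ universities, for a constant $M\ge1$. Each university has one seat.

**Student Preferences.** Each pair $(s,u)$ has an independent synergy $X_{su}$, exponential with mean $1$. Students prefer higher synergy, so their lists are independent and uniformly random.

**University Preferences.** University $u$ ranks students by $\delta X_{su}+N_{su}$, where $\delta>0$ and the $N_{su}$ are independent standard Gaussians. A student's $k$th choice has synergy about $\ln(n/k)$, so its signal is roughly $\mathcal N(-\delta\ln k,1)$, up to a common shift. The Gaussian example of [WZ16] uses the same signal, with $X_{su}$ replaced by the indicator that $u$ is the favorite of $s$.

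**Applications.** Each student applies to her top $K$ universities. The value $K=\infty$ means that she applies everywhere. A pair can be matched only if the student applied, and both parties prefer such a match to none.

**Goal.** We study the limits, as $n\to\infty$, of the expected fraction $m$ of matched students and the expected fraction $\varphi$ who get their first choice. When $M=1$ we write them as $m_K$ and $\varphi_K$. Implied constants may depend on $\delta$ unless we say otherwise.

**Utilities.** As in the numerical example of [WZ16], each party gets $1$ from a match, plus a bonus $\beta>0$ if it is the student's first choice. When $M=1$, both sides have average utility $W_K=m_K+\beta\varphi_K$.

### 2.2 Stable Matching Preliminaries

A matching is *stable* if no student and university she applied to prefer each other to their outcomes. Stable matchings always exist [GS62]. Fix one.

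Set $I(s,u)=1$ ("interested") if $s$ applied to $u$ and weakly prefers $u$ to her outcome. Set $A(s,u)=1$ ("admitted") if $u$ weakly prefers $s$ to its outcome. Otherwise these indicators are $0$.

**Lemma 1** (cf. [Ada00]). *The following rules hold.*

1. *$A(s,u)=1$ if and only if $I(s',u)=0$ for every $s'$ whom $u$ prefers to $s$.*
2. *$I(s,u)=1$ if and only if $s$ applied to $u$ and $A(s,u')=0$ for every $u'$ she prefers to $u$.*

*Each student gets her favorite among the top $K$ universities that admit her, and is unmatched if there is none.*

*Proof.* If $A(s,u)=0$, the partner of $u$ is a better student who is interested. If $A(s,u)=1$, a better interested student would block with $u$. This proves rule 1, and rule 2 is symmetric. The last claim follows from rule 2 for a matched student, and from stability for an unmatched one. ∎

### 2.3 Comparing Student and University Proposals

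In our model the choice of proposing side is immaterial, even in a balanced market with complete lists.

**Theorem 1.** *Fix $\delta>0$, $M\ge1$ and $K\in\mathbb N\cup\{\infty\}$. The expected number of students whose outcome is not the same in all stable matchings is $o(n)$.*

The proof is in Appendix A.

## 3 Solving our model

We first put the two sides on a common scale. Let $\tau=1/(2\delta^2)$, and give each pair the *costs*
$$a=\ln n-X,\qquad b=a+\xi,\qquad\text{where }\ \xi=\tau-N/\delta\sim\mathcal N(\tau,2\tau).$$
Students prefer small $a$, and universities prefer small $b$. The density $h$ of $\xi$ satisfies
$$h(-x)=e^{-x}h(x),\qquad \mathbb E e^{-\lambda\xi}=e^{\tau\lambda(\lambda-1)}.\tag{1}$$
The costs have joint density $\kappa(a,b)/n$ on $\{a\le\ln n\}$, where $\kappa(a,b)=e^ah(b-a)$. By (1), $\kappa$ is symmetric.

Now suppose that a university admits a student of cost $b$ with probability $G(b)/M$, independently across universities. A student then sees a Poisson process of universities with intensity $Me^a\,da$. The number below $t$ that admit her has mean
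$$z(t)=\iint_{a\le t}\kappa(a,b)G(b)\,db\,da.$$
She takes the first admitting point among the first $K$ points. We call this the *Poisson experiment*.

She is interested in a university of cost $t$ if fewer than $K$ points lie below $t$ and none of them admits her. Let $F(t)$ be the probability of this event. Rule 1 then determines $G$ from $F$, so consistency requires
$$\begin{aligned}F(t)&=e^{-z(t)}\pi(t),\qquad \pi(t)=\Pr[\mathrm{Poi}(Me^t-z(t))<K],\\ G(t)&=M\exp\Big(-\iint_{b\le t}\kappa(a,b)F(a)\,da\,db\Big).\end{aligned}\tag{2}$$

**Theorem 2.** *For all $\delta>0$, $M\ge1$ and $K\in\mathbb N\cup\{\infty\}$, system (2) has a unique solution with $0\le F\le1$ and $0\le G\le M$. In any stable matching, the outcome of a random student (her partner's rank, or being unmatched) converges in law to that of the Poisson experiment. In particular,*
$$m=M-G(\infty),\qquad \varphi=\tfrac1M\,\mathbb E\,G(V-\ln M),$$
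*where $V$ is the sum of $\xi$ and the logarithm of an independent mean-one exponential.*

We prove existence and uniqueness next, and convergence in Appendix A.

### 3.1 The Solution is Unique

Write $\bar v(t)=e^tv(t)$. By the symmetry of $\kappa$, every solution satisfies
$$z'=h*\bar G,\qquad -G'/G=h*\bar F.\tag{3}$$
Counting matches from each side gives
$$\iint_{a\le t}\kappa F(a)G(b)=1-F(t)-\zeta(t),\qquad \iint_{b\le t}\kappa F(a)G(b)=M-G(t).\tag{4}$$
The first integral is the probability that the student is matched below $t$ in the Poisson experiment. The term $\zeta(t)\le\Pr[\mathrm{Poi}(Me^t)\ge K]$ is the probability that her first $K$ points lie below $t$ and all reject her. The second identity follows by integrating $G'$. Letting $t\to\infty$ shows that the match probability is $m=M-G(\infty)$.

If $K=\infty$, then $z(\infty)=\infty$ and $m=1$. Otherwise we would have $\int\bar G<\infty$ and $m<1$. The first inequality forces $G(\infty)=0$ and hence $m=M\ge1$, contradicting the second.

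*Proof of existence and uniqueness.* The maps $G\mapsto F$ and $F\mapsto G$ in (2) reverse order. Iterating from $F\equiv0$ and from $F\equiv1$ therefore gives monotone sequences. Their limits are solutions $(F^-,G^+)$ and $(F^+,G^-)$ that bracket every solution.

The match probability increases with $G$ and equals $M-G(\infty)$, so $G^+(\infty)=G^-(\infty)$. Recall that $G(\infty)=M\exp(-\int\bar F)$. This is positive when $M>1$, because $m\le1$. It is also positive when $K<\infty$, because $F(t)\le\Pr[\mathrm{Poi}(Me^t)<K]$. In both cases $\int\bar F^+=\int\bar F^-<\infty$, so the two solutions coincide.

Now let $M=1$ and $K=\infty$. Exchanging $F$ and $G$ preserves solutions, so $G^\pm=F^\pm$. Put $F=F^-=e^{-z}$ and $G=G^+=e^{-v}$, and suppose that $F\ne G$.

By (3), $d=z-v$ is positive and increasing. Since $\int\bar F=v(\infty)=\infty$, we get $d(\infty)=\int\bar F(e^d-1)=\infty$. Thus $F/G\to0$, and integrating (3) gives $v(t)=o(z(t))$.

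Because $\int e^{t-z(t)}dt=\infty$, there are $t_j\to\infty$ with $z(t_j)\le2t_j$. Along this sequence $v(t_j)=o(t_j)$. But (3) also gives
$$z(t_j)\ge\Pr[\xi\le0]\int_{t_j-1}^{t_j}\bar G\ge\Pr[\xi\le0]\,e^{t_j-1-v(t_j)},$$
which is a contradiction. ∎

### 3.2 When Everyone Applies Everywhere

Call the market with $M=1$ and $K=\infty$ the *baseline*. Its solution is $F=G=F_0=e^{-z_0}$. By (3), the function $p(t)=e^tF_0(t)$ obeys a logistic equation with a random delay:
$$p'(t)=p(t)\big(1-\mathbb E\,p(t-\xi)\big).\tag{5}$$
Let $y_k$ be the limiting fraction of students in the baseline who get none of their top $k-1$ choices.

**Proposition 1.** *Let $P=1/\mathbb E\exp(1-\xi-e^{-\xi})$. For every $\delta>0$,*
$$p\le P\le1/\Pr[\xi<0],\qquad p_{\min}:=\inf_{t\ge0}p(t)>0,\qquad ky_k-p(\ln k)\to0.$$
*If $\delta\ge1/2$, then $p(t)\to1$ as $t\to\infty$, and so $y_k\sim1/k$.*

The proof is in Appendix B.

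## 4 Utilities of matchings

### 4.1 Signals of strength at least 1/2

We begin with intuition for the threshold, which the proofs do not rely on. Follow a rejection chain through the range of costs where $p\approx1$.

A displaced student moves up by $1$ on average before she is admitted again. The admitting university tends to be one that overestimates her, and its cost for her is on average $\tau$ below her own. The same two shifts occur again in passing to the student she displaces. So the chain drifts by $2(1-\tau)$ per displacement. If $\tau<1$, it drifts toward the bottom of the lists. If $\tau>1$, it is pulled toward the first choices.

The exponent comes from the equation
$$\lambda=e^{\tau\lambda(\lambda-1)},\qquad\lambda>0.\tag{6}$$
The function $\tau\lambda(\lambda-1)-\ln\lambda$ is strictly convex and tends to infinity at both ends. It vanishes at $1$, with slope $\tau-1$. So (6) has exactly two roots counted with multiplicity, namely $1$ and the number $\gamma$ of Section 1.1. Moreover $\gamma>1$ when $\delta>1/\sqrt2$, and $\gamma<1$ when $\delta<1/\sqrt2$.

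**Theorem 3.** *Let $M=1$. For every $\delta>0$, we have $1-m_K=\Theta(1/K)$ and $\varphi_K>\varphi_\infty$ for all finite $K$. If $\delta\ge1/2$, then as $K\to\infty$,*
$$\varphi_K-\varphi_\infty=K^{-\gamma+o(1)}.$$

**Theorem 4.** *Let $\delta\ge1/2$, $K=\infty$ and $M=1+\varepsilon$. As $\varepsilon\downarrow0$, the first-choice rate exceeds that of the baseline by $\varepsilon^{\min(\gamma,1)+o(1)}$.*

The proofs are in Appendix C. They show that the relative deviation from the baseline looks locally like a mixture of $e^t$ and $e^{\gamma t}$. The fact that every match uses one student and one seat then decides which term is present.

### 4.2 Very weak signals

Since $\gamma\to0$ as $\delta\to0$, one might expect large caps to become ever more valuable as the noise grows. Instead, the long delay in (5) makes $p$ overshoot and collapse repeatedly. Matches concentrate in tiers of ranks, and the gaps between tiers shield the first choices.

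**Theorem 5.** *Let $M=1$. There is $\delta_0>0$ such that for every $0<\delta<\delta_0$, with $H=\frac14e^{1/(8\delta^2)}$,*
$$\limsup_{k\to\infty} ky_k\ge H,\qquad\liminf_{k\to\infty} ky_k\le e^{-H/4},\qquad\varphi_K-\varphi_\infty=O(K^{-1/\delta}).$$

The proof is in Appendix D.

### 4.3 The optimal number of applications

**Corollary 1.** *Let $M=1$.*

1. *If $\delta>1/\sqrt2$, or if $\delta$ is sufficiently small, then $K=\infty$ uniquely maximizes $W_K$ for all sufficiently small $\beta>0$.*
2. *If $1/2\le\delta<1/\sqrt2$, then for every $\beta>0$, all sufficiently large finite $K$ satisfy $W_K>W_\infty$. As $\beta\to0$, every optimal cap is $\beta^{-1/(1-\gamma)+o(1)}$.*

*Proof.* We have $W_K-W_\infty=\beta(\varphi_K-\varphi_\infty)-\Theta(1/K)$. The quantity $K(\varphi_K-\varphi_\infty)$ is bounded in case 1 and tends to infinity in case 2. This proves everything except the size of the optimal cap.

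Let $K_\beta=\beta^{-1/(1-\gamma)}$, fix $\eta>0$, and let $\beta$ be small. The difference $W_K-W_\infty$ is negative for all $K\le K_\beta^{1-\eta}$. At $K=\lceil K_\beta^{1+\eta}\rceil$ it equals $\beta K_\beta^{-\gamma(1+\eta)+o(1)}$, which exceeds its value at every $K\ge K_\beta^{1+2\eta}$. ∎

## 5 Discussion and Future Work

Whether the last applications are worth allowing depends sharply, and not monotonically, on how well universities read synergy.

The range $\delta_0\le\delta<1/2$ remains open. The proofs of Theorems 3 and 4 use $\delta\ge1/2$ only to obtain $p\to1$. Linearizing (5) suggests that this convergence persists down to $\delta\approx0.39$, but we have not proved it. Our estimates are also too coarse to decide Corollary 1 at exactly $\delta=1/\sqrt2$. Finally, universities with several seats break the symmetry behind (5), and it would be interesting to know whether the threshold survives.

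## A Omitted proofs of Theorems 1 and 2

Both rules in Lemma 1 reverse order. Apply them alternately for $i$ rounds, starting once from $I\equiv0$ and once from $I\equiv1$. This gives bounds $A_i^-\le A\le A_i^+$ that hold in every stable matching.

**The bounds on a tree.** Consider a random tree rooted at a student. The edges from a student to her children carry costs $(a,b)$ forming a Poisson process of intensity $M\kappa$. For a university the intensity is $\kappa$.

Each rule consults only the edges that an agent prefers to a given edge, and there are almost surely finitely many. So the value of $A_i^\pm$ on an edge at the root depends on a finite part of the subtree below that edge. These values are conditionally independent given the costs at the root. By induction and Poisson thinning, their means are $G_i^\pm(b)/M$, where $G_i^\pm$ are the iterates from Section 3.1. Both sequences converge to $G$.

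Fix $\eta>0$. Choose $t$ so that, with probability at least $1-\eta$, the Poisson experiment has either $K$ points or an admitting point below $t$. This is possible for $K=\infty$ because $z(\infty)=\infty$. Then choose $i$ so that
$$\iint_{a\le t}\kappa(a,b)\,\big(G_i^+(b)-G_i^-(b)\big)\,db\,da\le\eta.$$
With probability at least $1-2\eta$, the two bounds agree on all root edges with $a\le t$ and determine the root's outcome. On this event, the outcome can be coupled to equal that of the experiment.

**Transfer to the finite market.** Choose $R>t$ so that, with probability at least $1-\eta$, every edge consulted has both costs at most $R$. An edge that either endpoint prefers to such an edge has $\min(a,b)\le R$. So the computation can be carried out within a bounded number of steps of the root, using only edges with $\min(a,b)\le R$.

The region $\{\min(a,b)\le R\}$ has $\kappa$-mass at most $2e^R$. In the finite market, these edges therefore form a sparse bipartite Erdős–Rényi graph with independent costs. Its neighborhoods of fixed radius converge in total variation to those of the restricted tree, by breadth-first exploration and Poisson approximation.

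Hence, with probability at least $1-3\eta-o(1)$, a given student has the same outcome in all stable matchings, and it agrees with the experiment. Let $\eta\to0$. The formula for $\varphi$ holds because the first point of the experiment is distributed as $\ln\mathrm{Exp}(1)-\ln M$. ∎

## B Omitted proof of Proposition 1

Write $\ell=\ln p$ and $r=h*p=z_0'$, so that $\ell'=1-r$.

**Upper bound.** We have $r(t)=e^t\,\mathbb EF_0(t+\xi)$, so $e^{-t}r(t)$ is nonincreasing. Suppose $r(t)=1$. Integrating gives $z_0(t)-z_0(t-x)\ge1-e^{-x}$ for every real $x$. Therefore
$$p(t-x)\ge p(t)\exp(1-x-e^{-x}).$$
Averaging over $x=\xi$ gives $1\ge p(t)/P$. So $p\le P$ at every critical point.

Note that $P>1$ and $p(-\infty)=0$. A component of $\{p>P\}$ contains no critical point, so it must be a right half-line on which $p$ increases. But then $r>1$ eventually, which contradicts $\ell'>0$. Hence $p\le P$ everywhere. Also $1/P\ge\mathbb E[e^{-\xi};\xi>0]=\Pr[\xi<0]$, by (1).

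**Lower bound.** We now know that $|\ell'|\le P$, so $r(t)\le p(t)\,\mathbb Ee^{P|\xi|}$. Thus $p$ increases whenever it is below $1/\mathbb Ee^{P|\xi|}$, and $p_{\min}>0$.

**Ranks.** For fixed $\eta\in(0,1)$, the $(k-1)$st point of the Poisson experiment lies between $\ln((1-\eta)k)$ and $\ln((1+\eta)k)$, except with probability $e^{-\Omega(k)}$. Up to this error, $y_k$ lies between the values of $F_0$ at these two points. Since $p$ is bounded and Lipschitz, $ky_k-p(\ln k)\to0$.

**Convergence for $\tau\le2$.** Let $w=p-1$, so that $\ell'=-h*w$. Let $q(x)=\mathbf 1_{x>0}-\Pr[\xi\le x]$, so that $(q*w)'=w-h*w$. The function $U=\ell-q*w$ is bounded on $[0,\infty)$ and satisfies $U'=-w$. Hence, uniformly in $R$,
$$\int_0^Rw\,U=-\Big[\tfrac12U^2\Big]_0^R=O(1),\qquad\int_0^Rw\,(h*w)=-\Big[e^\ell-\ell\Big]_0^R=O(1).$$
Combining these gives
$$\int_0^R\ell w=\int_0^Rw\cdot\big((q-\tau h)*w\big)+O(1).$$
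Replacing $w$ by $w\mathbf 1_{[0,R]}$ inside the convolution changes the right side by $O(1)$, because $\int|x|\,|q-\tau h|\,dx<\infty$.

The Fourier transform of $q-\tau h$ has real part
$$e^{-\tau\omega^2}\,\frac{\sin\tau\omega-\tau\omega\cos\tau\omega}{\omega}\le\frac{\tau^3\omega^2e^{-\tau\omega^2}}3\le\frac{\tau^2}{3e}.$$
On the other hand, $\ell w\ge w^2\ln P/(P-1)$, since $\ln p/(p-1)$ is decreasing in $p$. Plancherel's theorem now yields
$$\Big(\frac{\ln P}{P-1}-\frac{\tau^2}{3e}\Big)\int_0^Rw^2\le O(1).$$
If the coefficient is positive, then $w$ is square integrable on $[0,\infty)$ and Lipschitz, so $w\to0$. We check positivity in two ranges.

For $\tau\le1$, we have $\Pr[\xi<0]=\Pr[N>\sqrt{\tau/2}]>1/5$. So $P<5$, and $(\ln5)/4>1/(3e)$.

For $1\le\tau\le2$, write $1/P=e\,\mathbb Eh(Y)$, where $Y$ has the Gumbel density $\exp(-x-e^{-x})$. Its mean is $0.5772\ldots$ and its variance is $\pi^2/6$. Jensen's inequality gives
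$$\ln P\le-1+\tfrac12\ln(4\pi\tau)+\frac{(\tau-\mathbb EY)^2+\pi^2/6}{4\tau}.$$
The right side increases on $[1,2]$ and is below $1.08$ at $\tau=2$. So $P<3$, and $(\ln3)/2>1/2>4/(3e)$. ∎

## C Omitted proofs from Section 4.1

We treat two perturbations of the baseline together.

- In the *cap case*, $M=1$ and $K<\infty$. Put $\varepsilon=0$ and $T=\ln K$.
- In the *seat case*, $M=1+\varepsilon\in(1,2]$ and $K=\infty$. Put $T=\ln(1/\varepsilon)$ and read $e^{-K}$ as $0$.

Positive constants $c,C$ depend only on $\delta$. Lemmas 2–4 hold for every $\delta>0$.

One round of the perturbed system (2), started at $G=F_0$, returns $F\le F_0$ and then $G\ge MF_0$. The iterates of $G$ therefore increase to the unique solution. So the following quantities are nonnegative:
$$f=z-z_0,\quad g=\ln\frac G{F_0},\quad\rho=\frac F{F_0}=\pi e^{-f},\quad S=f+g,\quad D=\frac{G-F}{F_0}=e^g-\rho.$$
Also $g\ge\ln M$, $\rho\le1$ and $D>0$. By (3),
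$$f'=h*\big(p(e^g-1)\big),\qquad g'=h*\big(p(1-\rho)\big),\qquad S'=h*(pD).\tag{7}$$
The function $\pi$ is nonincreasing because $z'\le Me^t$. Hence $f$, $g$, $S$, $D$ and $1-\rho$ are all nondecreasing. The definitions and the Poisson Chernoff bound give
$$1-e^{-S}\le D\le e^S-1+(1-\pi),\qquad\max\{1-\pi(t),\zeta(t)\}\le e^{-K}\ \text{ for }t\le T-2.\tag{8}$$

**Lemma 2.** *For $t\ge0$ we have $D(t+1)\le CD(t)$. Moreover $\varphi-\varphi_\infty=\Theta(D(0))$.*

*Proof.* If $S(t)\le1$, then (7) and (8) give
$$2D(t)\ge S(t)\ge\int_{t-1}^th*(pD)\ge p_{\min}\Pr[\xi\le-2]\,D(t+1).$$
If $S(t)>1$, then $D(t)\ge1/2$. Since $g'\le P$, we get $D(t+1)\le e^P(1+D(t))\le3e^PD(t)$.

Next, (7) gives $g(1)\ge g(0)+c(1-\rho(0))$, so $e^{g(1)}-1\ge cD(0)$. Thus $G-F_0\ge cD(0)$ on $[1,2]$. For every $t$ we also have $0\le(G-F_0)(t)\le D(t)\le C^{1+\max(t,0)}D(0)$. The positive part of $V$ has all exponential moments. With $V'=V-\ln M$, it follows that $\mathbb E(G-F_0)(V')=\Theta(D(0))$. This settles the cap case.

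In the seat case,
$$\varphi-\varphi_\infty=\mathbb E\,(G/M-F_0)(V')+\mathbb E\,[F_0(V')-F_0(V)].$$
The first term is nonnegative and within $\varepsilon$ of $\mathbb E(G-F_0)(V')$. The second is $\Theta(\varepsilon)$. Since $D(0)\ge\varepsilon$, the sum is $\Theta(D(0))$. ∎

**Lemma 3.** *We have $G(\infty)=\Theta(e^{-T})$. For each $\eta>0$ there is $C_\eta$ such that $S(t)\le\eta$ for $0\le t\le T-C_\eta$. Finally, $D(T)=\Theta(1)$ for large $T$.*

*Proof.* Since $\bar F\le P$, we have $\int_t^\infty h*\bar F\le P\,\mathbb E|\xi|+\int_t^\infty\bar F$. For $t\ge0$ we also have $G(t)\ge p_{\min}e^{-t}$. So (3) gives
$$G(\infty)\ge c\exp\Big(-t-\int_t^\infty\bar F\Big).\tag{9}$$

In the seat case, $G(\infty)=M-1=e^{-T}$. In the cap case, (4) and (8) give $G(\infty)=1-m\le F_0(T-2)+e^{-K}=O(1/K)$. The matching lower bound is (9) at $t=T+2$, because
$$\int_{T+2}^\infty\bar F\le\int_{e^2K}^\infty\Pr[\mathrm{Poi}(x)<K]\,dx\le\int_{e^2K}^\infty2^Ke^{-x/2}\,dx\le2.$$

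Now suppose $f(t)\ge\eta$ for some $t\ge0$. Keep only the contribution of $\xi<0$ in (7). For $x\ge0$ this gives first $g(t+x)\ge c_\eta x$, and then $f(t+x)\ge c'_\eta x^2$. So $\int_t^\infty\bar F\le P\int_t^\infty e^{-f}$ is bounded in terms of $\eta$. Comparing (9) with $G(\infty)=O(e^{-T})$ shows that $T-t$ is bounded above in terms of $\eta$. If instead $g(t)\ge\eta$, then $f(t+1)\ge c\eta$, and the same conclusion follows. This proves the second claim.

For a large constant $C$, we now have $D(T-C)\le3$ by (8). Also $D(T+C)\ge G(\infty)/F_0(T+C)-1\ge1$. Lemma 2 gives the third claim. ∎

The next identity expresses the fact that students and seats are used up in pairs.

**Lemma 4.** *For every $t$,*
$$p(t)D(t)=e^t\big(\varepsilon+\zeta(t)\big)+\iint_{a\le t<b}h(b-a)e^{t-b}p(a)p(b)\big[\rho(a)D(b)-\rho(b)D(a)\big]\,da\,db.$$

*Proof.* Subtract the two identities in (4). The region where $a,b\le t$ cancels, and the symmetry of $\kappa$ leaves
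$$G(t)-F(t)=\varepsilon+\zeta(t)+\iint_{a\le t<b}\kappa(a,b)\big[F(a)G(b)-F(b)G(a)\big]\,da\,db.$$
Substitute $F=\rho F_0$ and $G=(\rho+D)F_0$, and multiply by $e^t$. ∎

We use the following form of **Deny's theorem** [Den60]. Let $\mu$ be a positive Radon measure on $\mathbb R$ with full support. Then every nonnegative continuous solution of $\Sigma=\mu*\Sigma$ is a nonnegative mixture of those exponentials $e^{\lambda x}$ for which $\int e^{-\lambda x}\mu(dx)=1$.

**Lemma 5.** *Let $\delta\ge1/2$. Take a sequence of perturbations of one of the two kinds, and points $t_j$ with $t_j\to\infty$ and $T_j-t_j\to\infty$. In the seat case with $\tau<1$,*
$$\liminf_j D(t_j+1)/D(t_j)\ge e.$$
*In all other cases this ratio tends to $e^\gamma$.*

*Proof.* It suffices to prove the claim along a further subsequence of any given subsequence. Put
$$D_j(x)=\frac{D(t_j+x)}{D(t_j)},\qquad S_j(x)=\frac{S(t_j+x)}{D(t_j)}.$$
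Lemma 2 gives $D_j(x)\le C^{1+\max(x,0)}$. Together with the Gaussian tails of $h$, this bound justifies each use of dominated convergence below.

Lemmas 2 and 3 give $D(t_j)\ge cC^{-T_j}$, so $e^{T_j}e^{-K}/D(t_j)\to0$. For each fixed $x$, Lemma 3 gives $S(t_j+x)\to0$. By (8), it follows that $\rho(t_j+x)\to1$ and $S_j(x)-D_j(x)\to0$. Proposition 1 gives $p(t_j+x)\to1$.

By (7), the derivatives $S_j'$ are locally uniformly bounded. Along a subsequence, $S_j$ and $D_j$ therefore converge pointwise to a continuous, nonnegative, nondecreasing function $\Sigma$ with
$$\Sigma(0)=1,\qquad\Sigma'=h*\Sigma.$$
We have $\Sigma'\ge\Sigma(-\infty)$ on the whole line, which forces $\Sigma(-\infty)=0$. Integrating gives $\Sigma=\mu*\Sigma$ for $\mu(dx)=\Pr[\xi\le x]\,dx$.

The transform $\int e^{-\lambda x}\mu(dx)$ equals $e^{\tau\lambda(\lambda-1)}/\lambda$ for $\lambda>0$, and is infinite otherwise. By Deny's theorem and (6),
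$$\Sigma(x)=\nu e^x+(1-\nu)e^{\gamma x}\qquad\text{for some }\nu\in[0,1].$$
This proves the claim when $\tau=1$. It also proves it in the seat case with $\tau<1$, where $\gamma>1$.

For the remaining cases, divide Lemma 4 at $t_j$ by $D(t_j)$ and pass to the limit. We obtain
$$1=J+\nu B(1)+(1-\nu)B(\gamma),\qquad J=\lim_j\frac{\varepsilon e^{t_j}}{D(t_j)}\ge0,$$
where the limit $J$ exists because all the other terms converge, and
$$\begin{aligned}B(\lambda)&=\iint_{a\le0<b}h(b-a)e^{-b}\big(e^{\lambda b}-e^{\lambda a}\big)\,da\,db\\&=\int_0^\infty h(x)(1-e^{-\lambda x})\int_0^xe^{(\lambda-1)b}\,db\,dx=\mathbb E\int_0^\xi e^{(\lambda-1)b}\,db.\end{aligned}$$
The last step uses $h(-x)=e^{-x}h(x)$.

Thus $B(1)=\mathbb E\xi=\tau$. By (1) and (6), $\mathbb Ee^{(\gamma-1)\xi}=\gamma$, so $B(\gamma)=1$. We conclude that
$$J=\nu(1-\tau).$$
If $\tau>1$, this forces $\nu=0$. In the cap case $J=0$, so $\nu=0$ for $\tau<1$ as well. ∎

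*Proof of Theorems 3 and 4.* The claims for general $\delta$ are contained in Lemmas 2 and 3. Let $\delta\ge1/2$, and first exclude the seat case with $\tau<1$.

By Lemma 5, for each $\eta>0$ there is $C_\eta$ such that $\ln\big(D(t+1)/D(t)\big)$ is within $\eta$ of $\gamma$ whenever $C_\eta\le t\le T-C_\eta$. For all other $t\ge0$ it is bounded, by Lemma 2. Summing over integers $0\le t<T$ gives
$$\ln D(T)-\ln D(0)=(\gamma+o(1))T.$$
Lemmas 2 and 3 turn this into $\varphi-\varphi_\infty=e^{-(\gamma+o(1))T}$.

In the seat case with $\tau<1$, the same sum gives $D(0)\le\varepsilon^{1-o(1)}$. We already know that $D(0)\ge\varepsilon$. ∎

## D Omitted proof of Theorem 5

We keep the notation $\ell=\ln p$ and $r=h*p$. Until the last step, asymptotic notation refers to $\tau\to\infty$, with absolute constants.

We have $H=e^{\tau/4}/4$, and Proposition 1 gives $P=O(\sqrt\tau H)$. Since $\Pr[|\xi|>3\tau]\le2e^{-\tau}$,
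$$r(t)=\mathbb E\big[p(t-\xi);\,|\xi|\le3\tau\big]+o(1)\qquad\text{uniformly in }t.\tag{10}$$
Call $t$ a *peak* if $p(t)\ge H$.

**Lemma 6.** *For large $\tau$, a peak exists. If $t_0$ is a peak and $t_1=t_0+3\tau$, then $p\le e^{-H/4}$ on $[t_1,t_1+H/4]$. There is another peak after this interval, within $O(\tau^{3/2}H)$ of $t_0$.*

*Proof.* **Overshoot.** Suppose that $r(t_*)=1/2$ and $r\le1/2$ on $[t_*-3\tau,t_*]$. We claim that $[t_*,t_*+3\tau]$ contains a peak. If not, then $p(t_*-x)\le He^{-x/2}$ for all $|x|\le3\tau$, where for $x>0$ we use $\ell'\ge1/2$. By (1) and (10),
$$r(t_*)\le He^{-\tau/4}+o(1)=1/4+o(1),$$
a contradiction. Now $r(-\infty)=0$, and $r$ must reach $1/2$ because $p$ is bounded. So a peak exists.

**Collapse.** Let $t_0$ be a peak. Since $\ell'\le1$, we have $\int_{t_0-1}^{t_0}p\ge(1-1/e)H$. Hence
$$\int_{t_0}^{t_1}r\ge(1-1/e)H\,\Pr[1<\xi<3\tau]\ge0.6H.$$
It follows that $\ell(t_1)\le\ln P+3\tau-0.6H\le-H/2$. Using $\ell'\le1$ again, we get $\ell\le-H/4$ on $[t_1,t_1+H/4]$.

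**Recovery.** If $\ell(t)\le-4\tau P$, then $\ell\le-\tau P$ within distance $3\tau$ of $t$, and (10) gives $\ell'(t)>0$. So $\ell\ge-4\tau P$ on $[t_0,\infty)$.

Let $t_*$ be the first point after $t_1+3\tau$ at which $r=1/2$. By (10), $r<1/2$ on $[t_1+3\tau,\,t_1+H/4-3\tau]$, so $t_*\ge t_1+6\tau$. On $[t_1+3\tau,t_*]$ we have $\ell'\ge1/2$ and $-4\tau P\le\ell\le\ln P$. Therefore $t_*-t_1=O(\tau P)=O(\tau^{3/2}H)$. The overshoot step at $t_*$ supplies the next peak. ∎

*Proof of Theorem 5.* The claims about $y_k$ follow from Lemma 6 and Proposition 1, since $p$ is Lipschitz.

Follow the sequence of peaks given by Lemma 6, and let $\Gamma$ be the union of the corresponding intervals $[t_1+H/8,\,t_1+H/4]$. Put $\Lambda=\tau^3$ and $\psi(t)=\Lambda\,|\Gamma\cap[0,t]|$. Each cycle from one peak to the next spends an $\Omega(\tau^{-3/2})$ fraction of its length in $\Gamma$. Since $1/\delta=\sqrt{2\tau}$, for large $\tau$ we get
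$$\psi(t)\ge(1+1/\delta)\,t-C_\delta\qquad\text{for all }t\ge0.\tag{11}$$

If $t\in\Gamma$, then $p\le e^{-H/4}$ on $[t-H/8,t]$. Splitting according to whether $b-a\le H/8$ gives
$$\iint_{a\le t<b}h(b-a)\,p(a)\,e^{\Lambda(b-t)}\,da\,db\le\big(e^{-H/4}+Pe^{-H/8}\big)\,\mathbb Ee^{(\Lambda+2)\xi}\le\frac12.\tag{12}$$
The last inequality holds because the expectation is $e^{O(\tau^7)}$, while $H$ is exponential in $\tau$.

Now fix such a $\tau$, and let constants depend on it. Take the cap case of Appendix C, and consider $Q(t)=D(t)e^{-\psi(t)}$ on $[0,\infty)$. Since $D\le1/F_0\le e^t/p_{\min}$, (11) gives $Q(t)\le Ce^{-t/\delta}$. So $Q$ attains its maximum. It is nondecreasing outside $\Gamma$, so we may choose a maximizer $t^\circ\in\Gamma$.

If $t^\circ\ge T-2$, then $Q(t^\circ)=O(K^{-1/\delta})$.

Suppose instead that $t^\circ<T-2$. In Lemma 4, drop the negative term and use $\rho\le1$ and $e^{t-b}p(b)\le p(t)$. With (8), this gives
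$$D(t^\circ)\le CKe^{-K}+\iint_{a\le t^\circ<b}h(b-a)\,p(a)\,D(b)\,da\,db.$$
Maximality gives $D(b)\le D(t^\circ)e^{\Lambda(b-t^\circ)}$ for $b>t^\circ$. By (12), the integral is then at most $D(t^\circ)/2$. So $Q(t^\circ)\le D(t^\circ)=O(Ke^{-K})$.

In both cases $D(0)=Q(0)\le Q(t^\circ)=O(K^{-1/\delta})$, and Lemma 2 completes the proof. ∎
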